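# Selecting the Number of Clusters in Transformation Functional Regression: A Short Proof under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Lin, Peng, Fan and Li (2022) cluster non-Gaussian curves by fitting a normal mixture of spline regressions to an unknown monotone transformation of the response. They state that a logarithmic penalty on the mixing weights recovers the number of clusters. We give an elementary proof of a corrected form of this theorem. A correction is needed because the printed conditions are contradictory when read literally and, once the contradiction is removed, do not identify the number of clusters. We assume a bounded number of measurements per subject, bounded covariates and parameters, nondegenerate covariances, and that no transformation reduces the number of clusters. Under the original tuning rates and an explicit stopping rule, some run of the algorithm returns the true number with probability tending to one. So does the best run over all initial values, judged by the penalized likelihood with its Jacobian, under two further restrictions: the number of knots is $n^v$ with $1/(4r)<v<1/2$ for curves of smoothness $r$, and the penalty constants satisfy $\lambda\log(1/\epsilon)\to0$. The main step shows that what a small weight saves in penalty is offset by what it loses in likelihood.

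**Keywords:** Cluster analysis; EM algorithm; Functional data; Order selection; Semiparametric transformation model

## 1 Introduction

Finite mixtures are a standard tool for grouping curves, and the number of groups is rarely known. One way to estimate it is to start with too many components and let the EM algorithm delete those with little posterior mass (Figueiredo and Jain, 2002). Huang, Peng and Zhang (2017) connected this device to the penalty $n\lambda\sum_k\log(1+\pi_k/\epsilon)$ on the mixing weights. Zhong, Lin and Li (2021) and Jiang et al. (2022) studied the number of clusters for curves that are normal mixtures only after an unknown transformation. Our subject is Theorem 3.1 of the latter paper, which asserts that the estimated number of clusters is consistent.

For penalties that depend only on the number of components, there is a well developed theory (Leroux, 1992; Keribin, 2000; Gassiat and van Handel, 2013; Nguyen and Nguyen, 2025). It does not apply directly to a penalty on the weights, because a component can make itself cheap by taking a tiny weight. Huang et al. (2017) handled this through the locally conic parameterization of Dacunha-Castelle and Gassiat (1997), and obtained a local maximizer with the right number of components. A recent treatment by Zhong, Zhang, Yao and Yu (2027) uses the same parameterization and a Donsker condition. These are the closest arguments known to us, and both concern parametric models. The supplement containing the proofs of Jiang et al. was not available to us.

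We replace the local analysis by one application of Jensen's inequality. Suppose a retained cluster has weight $\pi_k$ and posterior mass $b_k>\lambda$. One unpenalized EM step recovers at least $n\lambda\{\log(b_k/\pi_k)-1\}$ in log-likelihood from that cluster, while its penalty is at least $n\lambda\log(\pi_k/\epsilon)$. The weight $\pi_k$ cancels in the sum. Hence every retained cluster costs at least $n\lambda\{\log(\lambda/\epsilon)-1\}$, and a crude bound on the likelihood ratio finishes the proof. We need no reparameterization, no class of score functions, and no convergence rate for the estimated parameters or transformation.

The result is not the printed statement, which is either vacuous or false (Section 4). We keep the three printed tuning conditions, and we add boundedness, nondegeneracy and identifiability conditions. We also specify the stopping rule, the treatment of the largest observation, and the comparison of runs. We then prove an existence statement for all knot exponents $0<v<1/2$. For the best run we prove consistency when, in addition, $v>1/(4r)$ and $\lambda\log(1/\epsilon)\to0$.

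The other ingredients are classical. The Jensen step is the ascent inequality of Dempster, Laird and Rubin (1977). Bounding a likelihood ratio by Hellinger affinities and a union bound follows Barron and Cover (1991) and Wong and Shen (1995). The criterion for comparing runs is a penalized rank pseudo-likelihood in the sense of Genest, Ghoudi and Rivest (1995).

Section 2 defines the estimator, Section 3 states the theorem, and Section 4 gives the counterexamples. Section 5 lists what remains open. The complete proof is in the Supplementary Material that follows it.

## 2 Model and Estimation

### 2.1 Model and objective function

We observe independent and identically distributed pairs $(W_i,Y_i)$, $i=1,\dots,n$. The design $W_i$ consists of $n_i$ times $t_i=(t_{ij})$ in $[0,1]$ and a covariate matrix $X_i$. The response is $Y_i=(Y_{ij})\in\mathbb R^{n_i}$. Put $N=\sum_i n_i$. Scalar functions act on vectors coordinatewise.

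For an unknown strictly increasing $H_0$, the vector $Z_i=H_0(Y_i)$ has conditional density

$$
f_{i0}(z)=\sum_{k=1}^{K_0}\pi_{k0}\,\phi\{z;\ g_{k0}(t_i)+X_i\beta_{k0},\ \Delta(W_i,\gamma_{k0})\},\qquad \pi_{k0}>0,
$$

where $\phi(\cdot;\mu,\Sigma)$ is the normal density. Fix $K\ge K_0$. The fitted density $f_{i\theta}=\sum_{k\le K}\pi_kf_{ik}$ has the same form, with each curve replaced by a spline with B-spline coefficients $\alpha_k$. The parameter $\theta=(\pi_k,\alpha_k,\beta_k,\gamma_k)_{k\le K}$ ranges over a compact set $\Theta_n$ specified in Section 3. The penalized log-likelihood is

$$
Q_n(\theta;H)=L_n(\theta;H)-n\lambda\sum_{k=1}^K\log(1+\pi_k/\epsilon),\qquad L_n(\theta;H)=\sum_{i=1}^n\log f_{i\theta}\{H(Y_i)\}.
$$

### 2.2 Penalized EM algorithm for $\theta$ given $H$

Let $b_{ik}=\pi_kf_{ik}\{H(Y_i)\}/f_{i\theta}\{H(Y_i)\}$ be the posterior probabilities, and let $b_k=n^{-1}\sum_i b_{ik}$. We call $\theta$ an *EM fixed point* for $H$ if two requirements hold. First,

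$$
\pi_k=\frac{(b_k-\lambda)_+}{\sum_l(b_l-\lambda)_+},\qquad k=1,\dots,K. \tag{2.1}
$$

Second, the remaining parameters maximize $\sum_{i,k}b_{ik}\log f_{ik}\{H(Y_i)\}$ over their range, with the $b_{ik}$ held fixed.

Equation (2.1) is the normalized update (2.12) of Jiang et al., and their (2.9)–(2.11) are the score equations for the second requirement. At a fixed point, $\pi_k>0$ if and only if $b_k>\lambda$.

### 2.3 Estimation of $H$ given $\theta$

Write $\eta\in\Theta_n$ for the parameter value used to update the transformation. Let

$$
G_\eta(z)=N^{-1}\sum_{i,j}P_\eta(Z_{ij}\le z\mid W_i),
$$

where $P_\eta$ refers to the density $f_{i\eta}$. Let $F_n$ be the empirical distribution function of all the $Y_{ij}$. The estimating equation (2.14) of Jiang et al. is $G_\eta\{H(y)\}=F_n(y)$. It has no finite root at the largest observation, so we set

$$
H_\eta(Y_{ij})=G_\eta^{-1}(u_{ij}),\qquad u_{ij}=\min\{F_n(Y_{ij}),\,1-1/(2N)\}.
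$$

This convention replaces their linear extrapolation in the tails. We impose no normalization on $H$ or on the $\alpha_k$, since the number of clusters does not depend on location and scale.

### 2.4 Selection among initial values

A *run* starts from any $\eta\in\Theta_n$. In each round it computes $H_\eta$ and then any EM fixed point $\theta$ for $H_\eta$. It stops, with *output* $(\theta,\eta)$, if

$$
\sup_z|G_\theta(z)-G_\eta(z)|\le\delta_n \tag{2.2}
$$

or if 100 rounds have been made. Otherwise it continues with $\theta$ in place of $\eta$. Condition (2.2) says that the current transformation solves the estimating equation at the new $\theta$ up to the tolerance $\delta_n$.

Jiang et al. advise trying several initial values and keeping the optimum, without defining the comparison. Values of $Q_n$ under different transformations are not comparable, since shrinking the scale of $H$ inflates $L_n$. We therefore include the Jacobian:

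$$
Q_n^*(\theta,\eta)=Q_n(\theta;H_\eta)-\sum_{i,j}\log G_\eta'\{H_\eta(Y_{ij})\}. \tag{2.3}
$$

For smooth $F$, the derivative of $H=G_\eta^{-1}\circ F$ is $F'/G_\eta'(H)$, and the factor $F'$ is common to all runs. The added term does not involve $\theta$, so it does not affect the steps within a run.

The estimator $(\hat\theta,\hat\eta)$ is any output whose value of $Q_n^*$ is within $n\lambda$ of the supremum over all outputs. The estimated number of clusters is $\hat s_n=\#\{k:\hat\pi_k>0\}$.

## 3 Large sample properties

Define $G_0$ like $G_\eta$, using the true densities $f_{i0}$, and put $T_\eta=G_\eta^{-1}\circ G_0$. A pair $(\theta,\eta)$ assigns to $Z_i$ the conditional density

$$
p_i(z)=f_{i\theta}\{T_\eta(z)\}\prod_jT_\eta'(z_j)
=f_{i\theta}\{T_\eta(z)\}\prod_j\frac{G_0'(z_j)}{G_\eta'\{T_\eta(z_j)\}}. \tag{3.1}
$$

We measure its distance from the truth by

$$
h^2(\theta,\eta)=n^{-1}\sum_ih_i^2,\qquad h_i=\|\sqrt{p_i}-\sqrt{f_{i0}}\|_2 .
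$$

The conditions are as follows, with $M$ and $C_0$ fixed constants.

**(C1)** $1\le n_i\le M$, and the covariates are bounded.

**(C2)** The $\gamma_{k0}$ lie in a compact set $\Gamma\subset\mathbb R^m$. On $\Gamma$, the matrix $\Delta(W,\gamma)$ is $C_0$-Lipschitz in $\gamma$ and has eigenvalues in $[C_0^{-1},C_0]$.

**(C3)** The $g_{k0}$ are Hölder smooth of order $r\ge2$. The splines have a fixed order of at least $r$ and $\lfloor n^v\rfloor$ quasi-uniform knots, where $0<v<1/2$. The set $\Theta_n$ consists of all $\theta$ with $\pi$ in the simplex, $\gamma_k\in\Gamma$, and entries of $\alpha_k,\beta_k$ in $[-C_0,C_0]$. The constant $C_0$ is large enough for $\Theta_n$ to contain the point $\theta^*$ below.

**(C4)** There is no continuous strictly increasing $T:\mathbb R\to\mathbb R$ such that, for almost every $W_1$, the conditional law of $T(Z_1)$ is a mixture of fewer than $K_0$ normal laws with covariances in $\{\Delta(W_1,\gamma):\gamma\in\Gamma\}$.

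We use two standard facts about splines (de Boor, 2001, Chapters IX–XII). B-splines are nonnegative and sum to one. Under (C3), each $g_{k0}$ has a spline approximation with uniform error $O(n^{-rv})$ and coefficients bounded independently of $n$. The point $\theta^*$ has these curves and the true $\pi_k,\beta_k,\gamma_k$ for $k\le K_0$. Its other components are copies of the first, with weight zero.

Conditions (C1) and (C3) are versions of (A1), (A2) and (A5) of Jiang et al., with explicit bounds on $n_i$ and on the coefficients. An eigenvalue bound like that in (C2) is also assumed by Huang et al. (2017), and keeps the mixture likelihood bounded. Neither (A3) nor the differentiability of $H_0$ in (A4) is needed.

Condition (C4) says that $K_0$ cannot be lowered by changing the transformation. It holds, for example, if the covariances are diagonal and, with positive probability, a subject has two measurements at each of which the $K_0$ marginal normal laws are distinct. Indeed, distinct normal distribution functions are linearly independent (Yakowitz and Spragins, 1968). So the joint distribution function of those two measurements is not a sum of fewer than $K_0$ products of univariate functions, and $T$ cannot change this. This rank argument is as in Kasahara and Shimotsu (2014).

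**Theorem 3.1.** *Assume (C1)–(C4) and*

$$
\lambda\sqrt n\to0,\qquad \lambda\sqrt n\log n\to\infty,\qquad \epsilon=o\{1/(\sqrt n\log n)\}.
$$

*Let the tolerance satisfy $\delta_n\ge n^{-1/4}$ and $\delta_nn^{rv}\to\infty$; a positive constant is allowed.*

*(a) With probability tending to one, some run stops by (2.2) with an output that has exactly $K_0$ nonzero weights. This output satisfies $h=O_p(n^{-rv})+o_p(n^{-1/4})$.*

*(b) If also $v>1/(4r)$ and $\lambda\log(1/\epsilon)\to0$, then $P(\hat s_n=K_0)\to1$.*

Part (a) is an existence statement, as is the theorem of Huang et al. (2017), and it covers the whole printed range of $v$, $\lambda$ and $\epsilon$. Part (b) concerns an estimator that uses no knowledge of the truth. Its range of $v$ is the one Jiang et al. require for asymptotic normality, and it contains their rate-optimal choice $v=1/(2r+1)$. Its restriction on $\epsilon$ holds whenever $\epsilon\ge n^{-A}$ for some fixed $A$.

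## 4 Counterexamples

**Example 1 (the literal conditions are contradictory).** Condition (A3) of Jiang et al. asks for an interval outside which the fraction of observations is $o_p(n^{-1/2})$. Their (A4) makes $H_0$ continuous on this compact interval. If the interval is fixed, its image under $H_0$ is bounded. A normal mixture gives positive probability to the complement of every bounded set, so the fraction has a positive limit. The conditions can therefore hold only if the interval grows with $n$.

**Example 2 (with a growing interval, the printed theorem is false).** Let $n_i=1$, and let $Y_i$ be independent of a bounded design. Let $\Psi_2$ and $\Psi_3$ be the distribution functions of

$$
\tfrac23N(1,1)+\tfrac13N(2,1)\quad\text{and}\quad \tfrac12N(a,1)+\tfrac13N(a+1,1)+\tfrac16N(a+2,1),
$$

where $a$ is chosen so that $\Psi_2(1)=\Psi_3(1)$. Suppose $Y_i\sim\Psi_2$.

The model holds with $K_0=2$ and $H_0(y)=y$. It also holds with $K_0=3$ and $H_0=\Psi_3^{-1}\circ\Psi_2$. In both descriptions the curves are constant, $\beta_{k0}=0$, and $H_0$ is smooth and strictly increasing with $H_0(1)=1$. Both satisfy (A1)–(A5) with the interval $[-\log n,\log n]$, and both satisfy (C1)–(C3). The data have the same law under both, so no estimator is consistent for both values of $K_0$. Some identifiability condition is therefore unavoidable.

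**Example 3 (part (b) needs a lower bound on $\epsilon$).** Keep the hypotheses of part (a), take $K_0\ge2$, and let $\epsilon=e^{-n}$. By (S.1) and (S.2) below, $|H_\eta(Y_{ij})|\le C\sqrt{\log n}$, and both $L_n$ and the Jacobian term are uniformly $O(n\log n)$.

A maximizer of $L_n$ among one-cluster models is an EM fixed point, so one-cluster outputs exist. They have $Q_n^*\ge-Cn\log n-n\lambda(n+1)$. By Lemma S.1, every output with two or more clusters has $Q_n^*\le Cn\log n-2n\lambda(n+\log\lambda-1)$ for large $n$. Since $n\lambda/\log n\to\infty$, we get $\hat s_n=1$ for all large $n$.

## 5 Concluding remarks

Under (C1)–(C4), consistency of the number of clusters reduces to the EM ascent inequality and a likelihood ratio bound of order $o_p(n\lambda)$. Examples 2 and 3 show that the printed hypotheses must be strengthened, but they do not show that each of our restrictions is necessary.

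We do not know whether part (b) holds for $v\le1/(4r)$. Condition (C2) excludes the covariance $\sigma^2\rho^{|s-t|}$ with arbitrarily close times, used in the simulations of Jiang et al., unless a measurement error variance is added. Part (b) concerns the optimum over all runs, and gives no guarantee for a particular initial value or for iteration to zero tolerance. Finally, we have not addressed the parameter rates and asymptotic normality in Theorems 3.2 and 3.3 of that paper.

## Supplementary Material: Proof of Theorem 3.1

Throughout, $n$ is large, and $C$ is a constant that may change from line to line but does not depend on $n$, $i$, the designs or the parameters. We write $A\asymp B$ if $A/B\in[C^{-1},C]$. A function is *polynomially bounded* if its norm is at most $C(1+|z|)^C$. Probabilities in Section S.2 are conditional on the designs. Outer probability is understood where measurability is in question.

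### S.1 The cost of a retained cluster

**Lemma S.1.** *Fix $H$ and $\theta$. Let $\theta^+$ be $\theta$ with each $\pi_k$ replaced by $b_k$, and let $S=\{k:b_k>\lambda\}$. Then*

$$
Q_n(\theta;H)\le L_n(\theta^+;H)-n\lambda\sum_{k\in S}\{\log(b_k/\epsilon)-1\}.
$$

*Proof.* Components with $\pi_k=0$ have $b_k=0$ and may be ignored. Put $x_k=\log(b_k/\pi_k)$. At $H(Y_i)$ we have $f_{i\theta^+}/f_{i\theta}=\sum_kb_{ik}e^{x_k}$. Jensen's inequality and $\sum_kb_ke^{-x_k}=\sum_k b_k=1$ give

$$
L_n(\theta^+;H)-L_n(\theta;H)\ge n\sum_kb_kx_k=n\sum_kb_k(x_k-1+e^{-x_k})\ge n\lambda\sum_{k\in S}(x_k-1).
$$

The last step uses $x-1+e^{-x}\ge\max(0,x-1)$. The penalty is at least $n\lambda\sum_{k\in S}\log(\pi_k/\epsilon)$. Add the two bounds. ∎

### S.2 A likelihood ratio bound

Each of $f_{i\theta}$, $f_{i0}$, $G_\eta'$ and $G_0'$ is a mixture of normal densities with bounded means and with covariance eigenvalues in $[C_0^{-1},C_0]$. Every such density $f$ satisfies

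$$
C^{-1}e^{-C|z|^2}\le f(z)\le Ce^{-|z|^2/C},\qquad \nabla\log f\ \text{and}\ \nabla^2\log f\ \text{are polynomially bounded}. \tag{S.1}
$$

This follows because the bounds on $f$, $|\nabla f|/f$ and $|\nabla^2f|/f$ hold for each component and are preserved by mixing.

Let $G$ be $G_\eta$ or $G_0$. For $z\ge0$, Mills' ratio shows that the density of each component is $\asymp1+|z|$ times its upper tail probability. For $z\le0$ the same holds with the lower tail. Also $G(0)\asymp1-G(0)\asymp1$. Hence

$$
(\operatorname{logit}G)'(z)\asymp1+|z|,\qquad 1+|\operatorname{logit}G(z)|\asymp1+z^2. \tag{S.2}
$$

The identity $\operatorname{logit}G_\eta(T_\eta)=\operatorname{logit}G_0$ now gives $1+|T_\eta(z)|\asymp1+|z|$. Differentiating it, we obtain

$$
|T_\eta(0)|\le C,\qquad C^{-1}\le T_\eta'\le C. \tag{S.3}
$$

Differentiating $\log T_\eta'=\log G_0'-\log G_\eta'(T_\eta)$ shows that $T_\eta''$ is polynomially bounded. By (3.1), $p_i$ therefore satisfies (S.1) as well. In particular, $\ell_i=\log(p_i/f_{i0})$ and its first two derivatives are polynomially bounded.

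Put $\hat Z_{ij}=G_0^{-1}(u_{ij})$, so that $H_\eta(Y_{ij})=T_\eta(\hat Z_{ij})$ for every $\eta$. By (2.3) and (3.1), up to a term that does not depend on $(\theta,\eta)$,

$$
Q_n^*(\theta,\eta)=\Lambda(\theta,\eta)-n\lambda\sum_k\log(1+\pi_k/\epsilon),\qquad \Lambda(\theta,\eta)=\sum_i\ell_i(\hat Z_i). \tag{S.4}
$$

The transformation thus enters the data only through $\hat Z$, which does not depend on $(\theta,\eta)$.

**Lemma S.2.** $D=\sum_{i,j}(\hat Z_{ij}-Z_{ij})^2=O_p(\log^3n)$.

*Proof.* Let $F$ be the empirical distribution function of the $Z_{ij}$, so that $F(Z_{ij})=F_n(Y_{ij})$. For fixed $z$, the variable $A=NF(z)/M$ is a sum over subjects of independent $[0,1]$-valued variables. Its mean is $\mu=NG_0(z)/M$. Chernoff's bound has exponent $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$, so

$$
P(|\sqrt A-\sqrt\mu|\ge x)\le2e^{-x^2}.
$$

Apply this with $x=\log n$ at the points $G_0^{-1}(l/N)$, $0<l<N$, and do the same for $1-F$. Monotonicity extends the bounds to all $z$ at a cost of $N^{-1/2}$. Write $U_{ij}=G_0(Z_{ij})$. With probability tending to one, for all $i,j$,

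$$
|\sqrt{u_{ij}}-\sqrt{U_{ij}}|+|\sqrt{1-u_{ij}}-\sqrt{1-U_{ij}}|\le Cn^{-1/2}\log n .
$$

By (S.2), $|\hat Z_{ij}-Z_{ij}|\le C|\operatorname{logit}u_{ij}-\operatorname{logit}U_{ij}|$. Since $|\log a-\log b|\le2|\sqrt a-\sqrt b|/\sqrt{\min(a,b)}$, it follows that

$$
D\le\frac{C\log^2n}{n}\sum_{i,j}\left\{\frac1{u_{ij}(1-u_{ij})}+\frac1{U_{ij}(1-U_{ij})}\right\}.
$$

There are almost surely no ties, so the terms in $u_{ij}$ form harmonic sums of order $n\log n$. The laws of the $U_{ij}$ average to the uniform law. Hence all $U_{ij}$ lie in $[n^{-2},1-n^{-2}]$ with probability at least $1-2N/n^2$, and the terms with $U_{ij}$ in this interval have total expectation $O(n\log n)$. ∎

**Lemma S.3.** *Let $R_n=n^{1-2rv}+(n^v+n^{1/3})\log^3n$. Then*

$$
\sup_{\theta,\eta\in\Theta_n}\{\Lambda(\theta,\eta)+nh^2(\theta,\eta)/2\}\le O_p(R_n),\qquad \Lambda(\theta^*,\theta^*)\ge-O_p(R_n).
$$

*Proof.* Put $\tau=n^{-1/3}$ and $B_i=[-\log n,\log n]^{n_i}$. By (S.2), $\hat Z_i\in B_i$ for all $i$. By (S.1), the event that $Z_i\in B_i$ for all $i$ has probability tending to one. On $B_i$, the first two derivatives of $\ell_i$ are at most $C\log^Cn$. On this event, Taylor's formula and $xy\le\tau x^2+y^2/(4\tau)$ give, for all $(\theta,\eta)$,

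$$
|\ell_i(\hat Z_i)-\ell_i(Z_i)|\le\tau|\nabla\ell_i(Z_i)|^2+|\hat Z_i-Z_i|^2/\tau. \tag{S.5}
$$

*Upper bound for one pair.* Fix $(\theta,\eta)$, and put $a=\sqrt{f_{i0}}$ and $w=\sqrt{p_i}-a$. Then $\sqrt{p_if_{i0}}\,\nabla\ell_i=2(a\nabla w-w\nabla a)$. Integration by parts, the Cauchy–Schwarz inequality and (S.1) give

$$
\int\sqrt{p_if_{i0}}\,|\nabla\ell_i|^2=-2\int w\,(2\nabla a\cdot\nabla\ell_i+a\operatorname{div}\nabla\ell_i)\le C\|w\|_2=Ch_i .
$$

Let $V_i=\ell_i(Z_i)+\tau|\nabla\ell_i(Z_i)|^2\,1(Z_i\in B_i)$. The second term lies in $[0,1]$, where $e^{x/2}\le1+x$. Since $\int\sqrt{p_if_{i0}}=1-h_i^2/2$,

$$
Ee^{V_i/2}\le1-h_i^2/2+C\tau h_i\le\exp(-h_i^2/4+C\tau^2).
$$

By independence and Markov's inequality,

$$
P\Big(\sum_iV_i+nh^2/2>Cn\tau^2+2x\Big)\le e^{-x}. \tag{S.6}
$$

Also, (S.5) gives $\Lambda\le\sum_iV_i+D/\tau$.

*Upper bound for all pairs.* Take a net of $\Theta_n^2$ with mesh $\rho=\exp(-\log^3n)$ in the maximum norm. It can be chosen with log-cardinality at most $Cn^v\log^3n$. A union bound in (S.6), together with Lemma S.2, proves the first assertion on the net.

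Moving the parameters by $\rho$ changes $f_{i\theta}$, $G_\eta$ and $G_\eta'$ by at most $C\rho$, uniformly in their arguments. At points of norm $O(\log n)$, the densities $f_{i\theta}$ and $G_\eta'$ are at least $\exp(-C\log^2n)$. By (S.3) and the mean value theorem, $T_\eta$ changes on $[-\log n,\log n]$ by at most $\rho\exp(C\log^2n)$. By (3.1), $\log p_i$ then changes on $B_i$ by at most $\rho\exp(C\log^2n)\le1/n$. Outside $B_i$, both $p_i$ and $f_{i0}$ have mass $o(1/n)$. Thus $\Lambda$ and $nh^2$ change by at most $C$, and the first assertion follows.

*Lower bound.* Take $\theta=\eta=\theta^*$. The component means differ from the true ones by at most $a_n=Cn^{-rv}$ in each coordinate, and the weights and covariances are the true ones. Hence $G_{\theta^*}(z-a_n)\le G_0(z)\le G_{\theta^*}(z+a_n)$, which gives $|T_{\theta^*}(z)-z|\le a_n$.

Compare $f_{i\theta^*}\circ T_{\theta^*}$ with $f_{i0}$, and $G_{\theta^*}'\circ T_{\theta^*}$ with $G_0'$, component by component. By (3.1), this yields $|\ell_i(z)|\le Ca_n(1+|z|)$. Because $Ee^{\ell_i(Z_i)}=1$, we obtain

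$$
E\ell_i^2\le Ca_n^2,\qquad 0\le-E\ell_i=E(e^{\ell_i}-1-\ell_i)\le E(\ell_i^2e^{|\ell_i|})\le Ca_n^2 .
$$

Chebyshev's inequality gives $\sum_i\ell_i(Z_i)=O_p(1+na_n^2)$. Integration by parts gives

$$
E|\nabla\ell_i|^2=-\int\ell_i\operatorname{div}(f_{i0}\nabla\ell_i)\le Ca_n .
$$

The sum over $i$ of the right side of (S.5) is therefore $O_p(n\tau a_n)+D/\tau$. This is $O_p(R_n)$, since $2\tau a_n\le\tau^2+a_n^2$. ∎

### S.3 A good fit has at least $K_0$ large weights

**Lemma S.4.** *There is a constant $c\in(0,\min_k\pi_{k0})$ such that, with probability tending to one, every pair in $\Theta_n^2$ with $h(\theta,\eta)\le c$ has at least $K_0$ weights $\pi_k$ exceeding $c$.*

*Proof.* Take $c<1/K$, so that some weight always exceeds $c$. This settles the case $K_0=1$.

Let $K_0\ge2$. Let $\mathcal T$ be the set of functions with $|T(0)|\le C$ and all difference quotients in $[C^{-1},C]$, where $C$ is the constant in (S.3). By the Arzelà–Ascoli theorem, $\mathcal T$ is compact in the norm $\|T\|=\sup_z|T(z)|/(1+z^2)$.

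Let $\mathcal M(W)$ be the weakly compact set of mixtures of at most $K_0-1$ normal laws with covariances in $\Delta(W,\Gamma)$ and means in a fixed cube. Choose the cube to contain all means allowed by $\Theta_n$. Let $\psi(W_i,T)\in[0,2]$ be the bounded Lipschitz distance from the conditional law of $T(Z_i)$ to $\mathcal M(W_i)$. Then $|\psi(W_i,T)-\psi(W_i,\tilde T)|\le C\|T-\tilde T\|$.

By (C4), $E\psi(W_1,T)>0$ for each $T\in\mathcal T$. By compactness its minimum is a positive number $2c_1$. The law of large numbers on a finite net of $\mathcal T$ shows that, with probability tending to one,

$$
\inf_{T\in\mathcal T}n^{-1}\sum_i\psi(W_i,T)\ge c_1 .
$$

Suppose that fewer than $K_0$ weights of $\theta$ exceed $c$. Move the other weights to the largest component. This changes $f_{i\theta}$ by at most $2Kc$ in $L^1$ and produces a member of $\mathcal M(W_i)$. By a change of variables, the $L^1$ distance between $f_{i\theta}$ and the density of $T_\eta(Z_i)$ is $\|p_i-f_{i0}\|_1\le2h_i$. The $L^1$ distance dominates the bounded Lipschitz distance, so $c_1\le2h+2Kc$. If $c<c_1/(2K+2)$, this forces $h>c$. ∎

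### S.4 Proof of Theorem 3.1

*Part (a).* Start from $\eta=\theta^*$. Let $\theta^\circ$ maximize

$$
L_n(\theta;H_{\theta^*})-n\lambda\sum_{k\le K_0}\log\pi_k
$$

over the $\theta\in\Theta_n$ with $\pi_k\ge c$ for $k\le K_0$ and $\pi_k=0$ otherwise. The point $\theta^*$ is feasible, and the second term is $O(n\lambda)$ on this set. By Lemma S.3,

$$
\Lambda(\theta^\circ,\theta^*)\ge-O_p(R_n+n\lambda), \tag{S.7}
$$

and hence

$$
h^2(\theta^\circ,\theta^*)=O_p(R_n/n+\lambda)=O_p(n^{-2rv})+o_p(n^{-1/2}).
$$

By Lemma S.4, with probability tending to one none of the constraints $\pi_k\ge c$ is active. Since $\partial L_n/\partial\pi_k=nb_k/\pi_k$, the Lagrange equations read $b_k-\lambda=(1-K_0\lambda)\pi_k$ for $k\le K_0$. Also $b_k=0$ for $k>K_0$. So (2.1) holds.

The remaining parameters maximize $L_n$ given the weights. They therefore satisfy the second requirement of Section 2.2, since otherwise an EM step would increase $L_n$ by Jensen's inequality. Thus $\theta^\circ$ is an EM fixed point with exactly $K_0$ nonzero weights.

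Finally, $G_\theta\circ T_\eta$ is the average of the marginal distribution functions of the $p_i$, and $G_\eta\circ T_\eta=G_0$ is the same average for the $f_{i0}$. Therefore

$$
\sup_z|G_{\theta^\circ}(z)-G_{\theta^*}(z)|\le Mh(\theta^\circ,\theta^*)=o_p(\delta_n).
$$

With probability tending to one, the run stops by (2.2) with output $(\theta^\circ,\theta^*)$.

*Part (b).* Now $R_n=o(n\lambda)$, because $1-2rv$, $v$ and $1/3$ are all less than $1/2$ and $n\lambda/(\sqrt n/\log n)\to\infty$. The tuning conditions also give $\lambda/\epsilon\to\infty$.

With probability tending to one, $Q_n^*(\hat\theta,\hat\eta)\ge Q_n^*(\theta^\circ,\theta^*)-n\lambda$. The penalty of $\theta^\circ$ is at most $n\lambda K_0\log(2/\epsilon)$. So (S.4) and (S.7) give

$$
\Lambda(\hat\theta,\hat\eta)-n\lambda\sum_k\log(1+\hat\pi_k/\epsilon)\ge-n\lambda K_0\log(1/\epsilon)-O_p(n\lambda).
$$

Bound the left side by Lemma S.1 with $H=H_{\hat\eta}$, and then apply Lemma S.3 to $(\hat\theta^+,\hat\eta)\in\Theta_n^2$. After division by $n\lambda$,

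$$
\frac{h^2(\hat\theta^+,\hat\eta)}{2\lambda}+\sum_{k\in S}\log\frac{b_k}{\epsilon}\le K_0\log\frac1\epsilon+O_p(1). \tag{S.8}
$$

Here $|S|=\hat s_n$ by (2.1), and each summand exceeds $\log(\lambda/\epsilon)>0$.

Dropping the sum and using $\lambda\log(1/\epsilon)\to0$, we get $h(\hat\theta^+,\hat\eta)\to0$ in probability. The weights of $\hat\theta^+$ are the $b_k$. By Lemma S.4, with probability tending to one at least $K_0$ of them exceed $c$, and $c>\lambda$. Thus $\hat s_n\ge K_0$.

In (S.8), bound these $K_0$ summands below by $\log(c/\epsilon)$ and the others by $\log(\lambda/\epsilon)$. This gives

$$
(\hat s_n-K_0)\log(\lambda/\epsilon)\le K_0\log(1/c)+O_p(1).
$$

Since $\log(\lambda/\epsilon)\to\infty$, we conclude that $P(\hat s_n=K_0)\to1$. ∎
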